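\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\title{\LARGE \bf
A Short Stability Proof for Tracking-in-the-Loop Control of Surgical
Manipulators under Bounded Joint Biases
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cable-driven Remote Center of Motion (RCM) manipulators misread their
joint positions, and an endoscope cannot correct the joints it does not
see. Joglekar, Liu, Richter and Yip showed that a resolved-rate
controller for these four joints is nevertheless stable, up to a roll
bias of $75^\circ$ on the da Vinci Research Kit. Their model is in
continuous time, with exact tracking, a fixed goal, constant biases,
motion within the joint limits and a decoupled roll error. We give a
simpler proof in the same model. One product-to-sum identity replaces
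their Hessian and determinant test, and it yields a closed-form bias
threshold and an exponential rate. A separate, longer argument removes
the roll decoupling for reachable goals. Under the other hypotheses, it
shows that the exact threshold is $90^\circ$.
\end{abstract}

\section{INTRODUCTION}

Surgical robots reach into the body through small incisions, using
Remote Center of Motion (RCM) manipulators that pivot about the point of
entry. Before such a robot can suture or grasp on its own, its
controller must be trusted to bring the tool to a commanded pose. Cable
transmissions make this hard, because they bias the joint readings.
Visual tracking recovers the pose of the tool, but in general not the
biases of the joints outside the image \cite{richter}. The controller
therefore sees the right pose error and inverts the wrong Jacobian.

Joglekar et al.\ \cite{joglekar} showed that their resolved-rate
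controller tolerates this mismatch when the roll bias is below a
threshold $\tau$. They rewrite the derivative of the squared error using
a conjugated $4\times4$ matrix, form the Hessian of its quadratic form,
and invoke Sylvester's criterion. The minors must then be evaluated and
shown to be positive over the whole joint range. That calculation, which
determines $\tau$, is left to the reader. Can the threshold be read off
directly?

It can, once the error across the tool shaft is written in polar
coordinates. We work in continuous time, with exact tracking, a fixed
goal, constant biases and trajectories within the joint limits. Our
contributions are:
\begin{itemize}
\item A proof of the stability theorem of \cite{joglekar}, in its
decoupled-roll model, from one trigonometric identity (Claim 1).
Appendix A is the entire proof. It includes a formula for $\tau$, the
check of the value $75^\circ$, and a convergence rate.
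\item A supplement showing that, for reachable goals, the decoupling is
unnecessary and the exact threshold is $90^\circ$ (Claim 2). The proof
of Claim 1 does not use it.
\end{itemize}

\section{RELATED WORKS}

Cable effects have been handled by calibration \cite{hwang} and by
tracking a single ``lumped'' correction to the kinematic chain
\cite{richter}. The controller and theorem studied here are due to
Joglekar et al.\ \cite{joglekar}, whose proof is the only earlier one we
know. We keep their matrices $\mathbf Q,\mathbf W$ and their Lyapunov
function, and replace the rest of the argument.

Other works describe Jacobian error by an angle. Beasley et al.\
\cite{beasley} test for monotone convergence using the angle between
desired and actual motion. Verghese et al.\ \cite{verghese} estimate and
cancel a rotational mismatch, assuming equal gains in the two image
directions. Kelly \cite{kelly} studies planar visual servoing with a
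misoriented camera, a setting where a $90^\circ$ tolerance is familiar.

In our problem a rotation is combined with two unequal gains $a,b>0$.
The ratio $|a-b|/(a+b)$ that appears below is classical: in Gustafson's
matrix trigonometry \cite{gustafson}, it is the sine of the largest
angle through which $\operatorname{diag}(a,b)$ turns a vector. Our key
estimate is an elementary planar form of that fact, and we prove it
directly. Claim 2 combines an integrating factor with the standard
Barbalat and cascade arguments \cite{khalil}.

\section{BACKGROUND}

\subsection{Out-of-View Kinematics}

The out-of-view joints are yaw $q_1$, pitch $q_2$, insertion $q_3$ and
roll $q_4$. In a fixed frame centered at the RCM, the fourth link has
orientation and position
\begin{equation}\label{fk}
\mathbf R=\mathbf R_x(q_1)\mathbf R_y(q_2)\mathbf R_z(q_4),
\qquad \mathbf p=q_3\mathbf z,
\end{equation}
where the shaft direction $\mathbf z$ is the third column of
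$\mathbf R$. Its body-frame angular velocity is
\begin{equation}\label{omega}
\boldsymbol\omega=
\dot q_1\!\begin{bmatrix}\cos q_2\cos q_4\\-\cos q_2\sin q_4\\
\sin q_2\end{bmatrix}
+\dot q_2\!\begin{bmatrix}\sin q_4\\ \cos q_4\\0\end{bmatrix}
+\dot q_4\!\begin{bmatrix}0\\0\\1\end{bmatrix},
\end{equation}
and its body-frame linear velocity is
$\mathbf R^\top\dot{\mathbf p}=(q_3\omega_2,-q_3\omega_1,\dot q_3)$.
These are the rows of the Jacobian in \cite[Eq.~(4)]{joglekar}. In
particular, $\mathbf R^\top\dot{\mathbf p}$ consists of the first three
entries of $\mathbf Q\mathbf W\dot{\mathbf q}$, where
\begin{equation}\label{QW}
\begin{gathered}
\mathbf Q=\begin{bmatrix}
-\sin q_4&\cos q_4&0&0\\
-\cos q_4&-\sin q_4&0&0\\
0&0&1&0\\0&0&0&1\end{bmatrix},\\
\mathbf W=\operatorname{diag}(q_3\cos q_2,\;q_3,\;1,\;1).
\end{gathered}
\end{equation}

\subsection{Tracking-in-the-Loop Control}

Fix a goal pose $(\mathbf R^*,\mathbf p^*)$. The tracker, taken to be
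exact, supplies an error $\mathbf v\in\mathbb R^4$. Its first three
entries are $\mathbf R^\top(\mathbf p-\mathbf p^*)$. The roll error
$v_4$ is the third entry of the axis-angle vector of
$\mathbf R^{*\top}\mathbf R$.

The joint readings are $\tilde{\mathbf q}=\mathbf q-\mathbf e$, and a
tilde marks any quantity computed from them. With gain $\alpha>0$, the
control law of \cite{joglekar} is
\begin{equation}\label{law}
\dot{\mathbf q}
=-\alpha(\tilde{\mathbf Q}\tilde{\mathbf W})^{-1}\mathbf v
=-\alpha\tilde{\mathbf W}^{-1}\tilde{\mathbf Q}^\top\mathbf v .
\end{equation}
As in that work, we consider trajectories along which the true joints
and the readings respect the joint limits. We use only
\begin{equation}\label{limits}
|q_2|,|\tilde q_2|\le L<\tfrac\pi2,\qquad
0<\ell_0\le q_3,\tilde q_3\le\ell_1 .
\end{equation}
These limits make the pseudoinverse in \cite{joglekar} an ordinary
inverse.

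\section{METHODS}

\subsection{Out-of-View Chain Stability}

We state the three assumptions of \cite{joglekar} in the form in which
its proof uses them. Appendix B explains the correspondence.
\begin{itemize}
\item \textbf{Assumption 1:} The roll error is decoupled from the other
joints, so that $\dot v_4=\dot q_4$.
\item \textbf{Assumption 2:} The bias $\mathbf e$ is constant.
\item \textbf{Assumption 3:} $|e_4|<\tau$, where
\begin{equation}\label{tau}
\tau=\arccos\frac{1-\cos L}{1+\cos L}.
\end{equation}
\end{itemize}

\textbf{Claim 1:} Under Assumptions 1--3, every trajectory of
\eqref{law} within the limits \eqref{limits} satisfies
\begin{equation}\label{rate}
\|\mathbf v(t)\|\le\|\mathbf v(0)\|\exp(-\alpha\lambda t),
\end{equation}
where $\lambda=\frac{\ell_0}{2\ell_1}(\cos e_4-\cos\tau)\in(0,\frac12]$.
For the da Vinci Research Kit (dVRK), with $L=53^\circ$, we have
$\tau>75^\circ$.

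The initial error is arbitrary, and $e_1,e_2,e_3$ are restricted only by
the joint limits. Claim 1 therefore contains the global asymptotic
stability asserted in \cite{joglekar}.

The idea of the proof is as follows. Across the shaft, the rate at which
the error shrinks is a constant plus a sinusoid in the direction of the
error. The constant is proportional to $\cos e_4$. The amplitude comes
from the pitch bias, which gives yaw and pitch unequal gains.
Assumption 3 makes the constant exceed the amplitude.

\subsection{Stability without Roll Decoupling}

Assumption 1 is an idealization, since yaw and pitch do affect $v_4$.
The next statement, proved in Appendix C, concerns the exact kinematics
\eqref{fk}. Call a goal \emph{reachable} if it is the pose of some
$\mathbf q^*$ that satisfies \eqref{limits} together with its reading
$\mathbf q^*-\mathbf e$.

\textbf{Claim 2:} Let the bias be constant and the goal reachable, and
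consider trajectories of \eqref{law} that remain within \eqref{limits}.
If $|e_4|<\pi/2$, the goal pose is Lyapunov stable and all these
trajectories converge to it. If $\pi/2\le|e_4|\le\pi$, none of them
converges to it unless the shaft starts in the goal direction.

\section{DISCUSSION \& CONCLUSION}

The stability theorem of \cite{joglekar} reduces to a product-to-sum
identity. The identity also explains the form of the bound. The yaw bias
never enters. The insertion bias scales both transverse gains equally,
so it affects the rate but not the threshold. Only the pitch bias
competes with the roll bias, which is why $\tau$ depends on $L$ alone.

The two thresholds answer different questions. Below $\tau$, the
distance to the goal position shrinks at every instant. Between $\tau$
and $90^\circ$ it may grow for a time, but under the hypotheses of
Claim 2 the tool still converges.

Our results are analytical, and we report no experiments. They do not
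cover tracking noise or finite time steps, and they do not show that the
controller keeps the robot within its joint limits. In particular,
$90^\circ$ is not a safe bound for a sampled controller: the finite-step
simulations in \cite{joglekar} begin to fail near $75^\circ$.

\section*{APPENDIX}

\subsection{Proof of Out-of-View Stability}

\textbf{Proof of Claim 1:} Let
$V=\frac12\|\mathbf v\|^2
=\frac12\|\mathbf p-\mathbf p^*\|^2+\frac12v_4^2$.
By \eqref{QW}, Assumption 1 and \eqref{law},
\begin{equation}\label{Vdot}
\dot V=\mathbf v^\top\mathbf Q\mathbf W\dot{\mathbf q}
=-\alpha(\mathbf Q^\top\mathbf v)^\top
\operatorname{diag}(a,b,1,1)\,\tilde{\mathbf Q}^\top\mathbf v,
\end{equation}
where $b=q_3/\tilde q_3$ and $a=b\cos q_2/\cos\tilde q_2$ are positive.

Write $(v_1,v_2)=\rho(\cos\phi,\sin\phi)$, and put $\psi=\phi+q_4$ and
$\tilde\psi=\phi+\tilde q_4$. Then
\begin{equation}\label{polar}
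\mathbf Q^\top\mathbf v=(-\rho\sin\psi,\ \rho\cos\psi,\ v_3,\ v_4),
\end{equation}
and likewise for $\tilde{\mathbf Q}$ and $\tilde\psi$. Since
$\psi-\tilde\psi=e_4$, we get
$\dot V=-\alpha(\kappa\rho^2+v_3^2+v_4^2)$ with
\begin{equation}\label{key}
\begin{aligned}
\kappa&=a\sin\psi\sin\tilde\psi+b\cos\psi\cos\tilde\psi\\
&=\frac{a+b}{2}\Big(\cos e_4+\frac{b-a}{b+a}\cos(\psi+\tilde\psi)\Big).
\end{aligned}
\end{equation}
By \eqref{limits}, the smaller of $a,b$ is at least $\cos L$ times the
larger, so $|b-a|/(b+a)\le\cos\tau$. Also $a+b\ge\ell_0/\ell_1$. Hence
$\kappa\ge\lambda$ and $\dot V\le-2\alpha\lambda V$, which integrates to
\eqref{rate}.

For the dVRK, $\cos53^\circ>\frac35$ gives
$\cos\tau<\frac14<\cos75^\circ$. \hfill$\blacksquare$

\subsection{Correspondence of Assumptions}

\textbf{Assumption 1:} In \cite{joglekar} this is stated as
$|\dot q_1\sin q_2|\ll|\dot q_4|$. The proof there drops
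$\dot q_1\sin q_2$ from $\omega_3$ and, in differentiating $V$, treats
the remaining roll velocity as the derivative of $v_4$. The outcome is
exactly the first equality in \eqref{Vdot}, so the two proofs start from
the same model.

\textbf{Assumption 2:} In \cite{joglekar}, $\dot{\mathbf e}$ is called
negligible and is set to zero in the proof. Commanded and true joint
velocities then agree, as in \eqref{law}.

\textbf{Assumption 3:} No formula for $\tau$ or explicit pitch limit is
printed in \cite{joglekar}. We take $L=53^\circ$ from the worst-case
pitch error in its experiments. For any $L$, however, \eqref{tau} loses
nothing. Take $q_2=L$, $\tilde q_2=0$, $|e_4|=\tau$ and $v_3=v_4=0$, and
choose $\phi$ with $\cos(\psi+\tilde\psi)=-1$. Then \eqref{key} gives
$\kappa=0$, so the quadratic form \eqref{Vdot} is not definite. Thus
Sylvester's criterion cannot certify a larger threshold over the same
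joint range.

\subsection{Proof of Stability without Roll Decoupling}

\textbf{Proof of Claim 2:} Trajectories are locally absolutely
continuous and satisfy \eqref{law} almost everywhere (a.e.). At a
rotation error of exactly $\pi$, either sign of the axis may be used.
By \eqref{limits}, $\dot{\mathbf q}$ is bounded.

Rotate the fixed frame about its $x$-axis so that $q_1^*=0$. Put
$\beta=q_2^*$ and $d=q_3^*$. The goal direction is
$\mathbf z^*=(\sin\beta,0,\cos\beta)$, and we let
$\delta=\|\mathbf z-\mathbf z^*\|$.

\emph{Shaft direction.} Let $\mathbf x=\mathbf Q^\top\mathbf v$. By
\eqref{fk} and \eqref{QW}, $x_1,x_2,x_3$ are the components of
$q_3\mathbf z-d\mathbf z^*$ along the orthonormal vectors
\[
(0,-\cos q_1,-\sin q_1),\quad
(\cos q_2,\ \sin q_1\sin q_2,\ -\cos q_1\sin q_2)
\]
and $\mathbf z$. Therefore
\begin{equation}\label{x}
\begin{aligned}
x_1&=d\cos\beta\sin q_1,\\
x_2&=d(\cos\beta\cos q_1\sin q_2-\sin\beta\cos q_2),\\
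x_3&=v_3=q_3-d\,\mathbf z\cdot\mathbf z^*,
\end{aligned}
\end{equation}
and $\rho^2=x_1^2+x_2^2=d^2(1-(\mathbf z\cdot\mathbf z^*)^2)
\le d^2\delta^2$. The control law reads
\begin{equation}\label{rates}
\dot q_1=\frac{\alpha\rho\sin\tilde\psi}{\tilde q_3\cos\tilde q_2},
\qquad
\dot q_2=-\frac{\alpha\rho\cos\tilde\psi}{\tilde q_3},
\end{equation}
so \eqref{polar} gives
\begin{equation}\label{form}
x_1\cos\tilde q_2\;\dot q_1+x_2\,\dot q_2
=-\frac{\alpha\rho^2}{\tilde q_3}\cos e_4 .
\end{equation}

The left side has an integrating factor. The compact interval
$I=\{s:|s|\le L,\ |s-e_2|\le L\}$ contains $\beta$ and $q_2(t)$. On it,
define the positive functions
\[
g(s)=\exp\Big(-\!\int_\beta^s\!\frac{\sin r\,\mathrm dr}{\cos(r-e_2)}
\Big),\quad \mu(s)=\frac{g(s)}{\cos(s-e_2)},
\]
so that $g'(s)=-\mu(s)\sin s$. Set
\[
H=g(q_2)\cos\beta\,(1-\cos q_1)
+\int_\beta^{q_2}\!\mu(s)\sin(s-\beta)\,\mathrm ds .
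\]
Both terms are nonnegative, the second because $|s-\beta|<\pi$. Thus $H$
is a continuous function of $\mathbf z$ on the compact band $q_2\in I$
of the unit sphere, and it vanishes only at $\mathbf z^*$. It follows
that $H\to0$ if and only if $\delta\to0$.

Differentiating and comparing with \eqref{x} gives
$\partial H/\partial q_1=\mu x_1\cos\tilde q_2/d$ and
$\partial H/\partial q_2=\mu x_2/d$, with $\mu=\mu(q_2)$. By
\eqref{form},
\begin{equation}\label{Hdot}
\dot H=-\frac{\alpha\mu\rho^2}{d\,\tilde q_3}\cos e_4 .
\end{equation}
If $\cos e_4\le0$, then $H$ never decreases, which proves the last
assertion of the claim.

Now let $\cos e_4>0$. Then $H$ never increases, so $\delta$ stays small
if it starts small. By \eqref{Hdot}, $\rho^2$ is integrable on
$[0,\infty)$. It is also Lipschitz in time, so it tends to zero. Hence
$\mathbf z\cdot\mathbf z^*$ tends to $1$ or to $-1$. In the second case,
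$\dot q_3=-\alpha(q_3-d\,\mathbf z\cdot\mathbf z^*)$ would force
$q_3\to-d$, contrary to \eqref{limits}. So $\delta\to0$.

\emph{Insertion and roll.} Since
$0\le1-\mathbf z\cdot\mathbf z^*\le\delta$, the equation for $\dot q_3$
shows that $y=|q_3-d|$ satisfies
\begin{equation}\label{filter}
\dot y\le-\alpha y+C\delta\quad\text{a.e.}
\end{equation}
for a constant $C$ independent of the trajectory. We show the same for
the rotation angle $\theta\in[0,\pi]$ of $\mathbf R^{*\top}\mathbf R$,
which is Lipschitz in time.

Let $\mathbf n$ be the unit axis, so that $\dot q_4=-\alpha\theta n_3$.
A continuous unit quaternion
$(\eta,\boldsymbol\epsilon)
=\pm(\cos\frac\theta2,\mathbf n\sin\frac\theta2)$ for this rotation
obeys $\dot\eta=-\frac12\boldsymbol\epsilon\cdot\boldsymbol\omega$.
This gives $\dot\theta=\mathbf n\cdot\boldsymbol\omega$ where
$0<\theta<\pi$. The equality also holds a.e.\ on the set $\theta=\pi$,
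because $\dot\theta$ and $\dot\eta$ vanish a.e.\ there. So, by
\eqref{omega},
\[
\dot\theta\le-\alpha\theta+\alpha\theta(1-n_3^2)+|\dot q_1|+|\dot q_2|
\]
a.e.\ where $\theta>0$. The last two terms are bounded by a constant
times $\delta$, by \eqref{rates} and $\rho\le d\delta$. So is the second
term, because
\[
\delta=2\sin\tfrac\theta2\,\sqrt{1-n_3^2}
\ge\tfrac2\pi\,\theta\,(1-n_3^2).
\]
On the set $\theta=0$ we have $\dot\theta=0$ a.e. Thus $y=\theta$ also
satisfies \eqref{filter}. For both choices of $y$,
\[
y(t)\le y(0)\exp(-\alpha t)
+C\!\int_0^t\!\exp(-\alpha(t-s))\,\delta(s)\,\mathrm ds .
\]
Hence $|q_3-d|$ and $\theta$, like $\delta$, stay small when the initial
pose error is small, and always tend to zero. \hfill$\blacksquare$

\end{document}
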